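# Storage Limits for Density-convoluted Support Vector Machine with Heterogeneous Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online estimators for the sparse support vector machine keep $O(p^2)$ numbers and are designed for identically distributed batches. We study how far this economy extends when the batch coefficients may drift by $\delta$ and the target is the pooled coefficient. We assume a fixed sparsity $s\ge2$, bounded covariates, one covariate with a Lipschitz conditional density, well-conditioned Hessians, and a bandwidth at most a small multiple of $\delta$. We prove a lower bound on the storage of every procedure. A computationally inefficient procedure matches it, up to an additive $p^2$ and a factor polynomial in the number of batches and $\log(Np)$, where $N$ is the sample size. For logarithmically many batches, two consequences hold up to logarithmic factors. First, for the hinge loss with $s\ge3$ and $p\le N$, storage $p^2$ permits the offline rate for drift up to $(p/N)^{1/4}$ and no further. Second, in fixed dimension with unrestricted drift, root-$N$ estimation costs $N^{s/(s+3)}$ bits for the hinge loss. For the convoluted target with a small fixed bandwidth, it costs $N^{s/(s+7)}$ bits with the Epanechnikov kernel and polylogarithmically many with the Gaussian kernel.

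*Key words and phrases:* Density convolution, Heterogeneity, Metric entropy, Storage lower bound, Streaming data, Support vector machine.

## 1. Introduction

When data arrive in batches and are then discarded, the analyst must decide what to remember before knowing where the final estimate will lie. Renewable estimation (Luo and Song, 2020) keeps a quadratic approximation of the past loss. This is well suited to identically distributed batches, because the estimate moves very little after the first one.

Rao, Guo, Lian and Qi (2025) developed this approach for the high-dimensional support vector machine (SVM), using the density-convoluted SVM (DCSVM) of Wang et al. (2023). For fixed sparsity and $b=o(\log N)$ batches, their error bound has order $\sqrt{\log(p)/N}$, with a constant depending on $b$, and their summary consists of $O(p^2)$ numbers. Zhou, Xia and Zhang (2026) gave a related online inference procedure. Gao et al. (2026) removed the restriction on the number of batches for the renewable lasso. Rao et al. leave both heterogeneity and storage as open issues. The two are linked: if later batches move the minimizer, the past loss is needed at a point, and on a support, that could not be foreseen.

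Earlier work on storage has taken two directions. The first concerns worst-case data in a stream. Andoni et al. (2020) proved lower bounds of order up to $\varepsilon^{-1/2}$ for $\varepsilon$-minimizing the ridge-penalized hinge loss. Li, Lin and Woodruff (2023) showed that *evaluating* the loss in fixed dimension $d$ takes $\varepsilon^{-2d/(d+3)}$ bits, up to logarithms. Evaluation can be strictly harder than minimization, and neither result imposes a density or a sparse minimizer. The second direction concerns sparse queries. For example, Liberty et al. (2016) showed that subsampling is a nearly optimal summary for itemset frequencies over a wide range of parameters.

For fixed sparsity and few batches, we determine the storage required above the level $p^2$, jointly in the dimension, accuracy, drift, bandwidth and kernel. To our knowledge, no such characterization was available. It gives the exact drift tolerance, up to logarithms, of the budget used by Rao et al. It also shows that the choice between the Gaussian and Epanechnikov kernels can decide whether storage is polylogarithmic or polynomial in $N$. This resembles the distinction between supersmooth and ordinary smooth errors in deconvolution (Fan, 1991).

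Several ingredients are borrowed. Our upper bound uses Maurey's sampling argument (Pisier, 1981) at several scales, as in Ball and Pajor (1990) and Siegel and Xu (2024). Combining exact low-order information with sampling follows Matoušek (1996) and Li et al. (2023), and polynomial summaries appear in Huggins, Adams and Broderick (2017). Our fixed-dimensional hinge exponent agrees with that of Li et al., since passing to the gradient costs one derivative and the Lipschitz density restores one. The lower bound uses products of random sign columns, as in Kasiviswanathan et al. (2010). We hide these signs in the *magnitudes* of symmetric covariates, which keeps the minimizer exactly sparse.

Section 2 describes the storage model and an estimator. Section 3 states the bounds and their consequences, and Section 4 discusses what remains open. The theorems and lemmas are proved in the Supplementary Materials.

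**Notations.** We write $z_{-1}$ for a vector without its first coordinate, $\|F\|_{\mathcal T}$ for the supremum of $|F|$ over $\mathcal T$, and $\Lambda=\log(Np)$. Positive constants $c,C$ may change between occurrences. They depend only on $s$, the kernel and the constant $A\ge1$ below. The letter $G$ denotes a factor of the form $C(b\Lambda)^C$, which may also change.

## 2. Methodology

### 2.1 Density-convoluted Support Vector Machine

The loss depends on an observation $(\mathbf x,y)\in\mathbb R^p\times\{-1,1\}$ only through $Z=y\mathbf x$. Let $U$ have a symmetric density $K$, and set
$$L_h(t)=\mathbb E(1-t-hU)_+,\qquad L_h'(t)=-\mathbb P(t<1-hU).$$
Thus $L_0$ is the hinge loss. For a law $P$ of $Z$, define the risk and its gradient by
$$R_P(\beta)=\mathbb E_PL_h(Z^\top\beta),\qquad S_P(\beta,j)=\mathbb E_P\{Z_jL_h'(Z^\top\beta)\}.$$
Let $H_P$ be the Hessian and $\beta(P)$ the minimizer over $\mathbb R^p$.

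### 2.2 Heterogeneous Streams and Storage

There are $b\ge2$ independent batches. Batch $\mathcal D_l$ contains $n=N/b$ independent observations from $P_l$. The target is that of the full-data analysis,
$$\beta^{0h}=\beta(\bar P),\qquad \bar P=b^{-1}\sum_{l=1}^bP_l .$$
At $h=0$ it is the SVM coefficient $\beta^0$. Rao et al. consider both targets.

A *$B$-bit procedure* keeps a state in $\{0,1\}^B$ between batches. It updates the state, and finally computes its output, from the previous state and the current batch. It may use a random seed, all problem parameters, and unlimited computation within a batch. We count bits because one real number of unlimited precision can encode a whole dataset.

### 2.3 Online Compression Estimator

Define
$$\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_\infty\le A,\ \beta_1\ge1/A\},$$
$$\mathcal T=\{(\beta,j):\beta\in\mathcal B,\ |\mathrm{supp}(\beta)\cup\{j\}|\le s\}.$$
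Given a pilot $\tilde\beta\in\mathcal B$ and a radius $\rho$, let $\mathcal T_0$ be the part of $\mathcal T$ where $\|\beta-\tilde\beta\|_\infty\le\rho$. Let $\hat S_l$ be the empirical gradient of batch $l$.

Let $\mathcal S$ consist of the gradients $S_P$ of all laws on $[-A-1,A+1]^p$ under which $Z_1$ given $Z_{-1}$ has an $\{A+(b\Lambda)^2\}$-Lipschitz density. Call a law *admissible* if it has the properties in Assumptions 1 and 2 below.

> **Algorithm 1: Online compression for DCSVM**
>
> **Input:** accuracy $r$ and drift bound $\delta$. Set $\varepsilon=c_*r$ and $\rho=C_*\sqrt b\,\delta$, with $c_*$ small and $C_*$ large.
>
> 1. On $\mathcal D_1$, find an admissible $Q$ minimizing $\|S_Q-\hat S_1\|_{\mathcal T}$ to within $N^{-1}$. Round $\beta(Q)$ to a fixed $N^{-1}$-net of $\mathcal B$, and store the result $\tilde\beta$.
> 2. Let $\mathcal N$ be a smallest $\varepsilon$-net of $\mathcal S$ in $\|\cdot\|_{\mathcal T_0}$. It is determined by $\tilde\beta$ and need not be stored.
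> 3. For $l=1,\dots,b$, store the indices of $F_1,F_2,F_3\in\mathcal N$ for which $\tilde S_l=F_1+F_2-F_3$ is closest to $\hat S_l$. Discard $\mathcal D_l$.
>
> **Output:** $\hat\beta=\beta(Q)$ for any admissible $Q$ with $\|\beta(Q)-\tilde\beta\|_\infty\le\rho$ and $\|S_Q-b^{-1}\sum_l\tilde S_l\|_{\mathcal T_0}\le4\varepsilon$. If there is none, output $\tilde\beta$.

## 3. Theoretical Results

Throughout, $s\ge2$ is fixed, $p\ge s$ and $0<\delta\le1$.

**Assumption 1.** Each $P_l$ is supported on $[-A,A]^p$, and the conditional density of $Z_1$ given $Z_{-1}$ is $A$-Lipschitz on $\mathbb R$.

**Assumption 2.** For each $P\in\{P_1,\dots,P_b,\bar P\}$, we have $\beta(P)\in\mathcal B$, and the eigenvalues of $H_P\{\beta(P)\}$ lie in $[1/A,A]$.

**Assumption 3.** For every $l$, $\|\beta(P_l)-\beta^{0h}\|_\infty\le2A\delta$.

**Assumption 4.** Either $K(u)\propto(1-u^2)^{\gamma-1}1\{|u|\le1\}$ for an integer $\gamma\ge1$, or $K$ is standard Gaussian, in which case we set $\gamma=\infty$.

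**Remark 1.** Assumptions 1 and 2 are batchwise versions of Assumptions 1–4 of Rao et al., with their distinguished coordinate known and placed first. Identically distributed batches satisfy Assumption 3 for every $\delta$, while $\delta=1$ imposes no restriction. The Epanechnikov kernel has $\gamma=2$.

Let $\kappa(x)=1$ for $0\le x\le1$ and $\kappa(x)=x^{-\gamma}$ for $x>1$, so that $\kappa$ vanishes beyond $1$ in the Gaussian case. With $n_*=\delta^4/r^2$, define
$$\mathcal M=\min\left[pn_*,\ \inf_{D\ge1}\left\{p^{s-1}D^s+(p+D)\,\frac{n_*\,\kappa(hD/\delta)^2}{D^4}\right\}\right].\tag{3.1}$$
The term $p^{s-1}D^s$ is the cost of recording the gradient on every support at resolution $\delta/D$. The next term is the cost of recovering finer detail from a sample of conditional distributions of $Z_1$. Each of these takes $p$ numbers to locate and $D$ numbers to describe.

### 3.1 Lower Bound on Storage

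**Theorem 1.** *Under Assumption 4, there are $A_0,c_0,c>0$, depending only on $s$ and $K$, with the following property. Let $A\ge A_0$, $0\le h\le c_0\delta$ and $0<r\le c_0\delta^2$. Suppose a $B$-bit procedure satisfies*
$$\mathbb P(|\hat\beta_j-\beta_j^{0h}|\le r)\ge3/4,\qquad j=1,\dots,p,$$
*on every stream obeying Assumptions 1–3. Then $B\ge c\mathcal M$.*

**Remark 2.** Only coordinatewise accuracy is required. Taking midpoints shows that the bound applies to any procedure reporting a 95% interval of length at most $2r$ for each coefficient. The streams in the proof change distribution only once. Their laws have smooth joint densities and inverse Hessians with at most $s$ nonzero entries per row. Hence the sparsity condition in Assumption 6 of Rao et al. does not remove the obstruction.

### 3.2 Estimation Error and Storage of the Compression Estimator

The first lemma shows that gradients on supports of size $s$ determine the coefficient. The second counts the bits needed to describe them.

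**Lemma 1.** *If $P$ and $Q$ are admissible, then $\|\beta(P)-\beta(Q)\|_2\le C\|S_P-S_Q\|_{\mathcal T}$. If both minimizers are within $\rho$ of $\tilde\beta$ in sup norm, $\mathcal T$ may be replaced by $\mathcal T_0$.*

**Lemma 2.** *Under Assumption 4, suppose that $0\le h\le\delta$, $b\Lambda\le\sqrt N$ and $N^{-1/2}\le r\le\delta^2$. Then $\log|\mathcal N|\le G(p^2+\mathcal M)$ for every $\tilde\beta\in\mathcal B$.*

**Theorem 2.** *Under Assumptions 1–4, suppose that $0\le h\le\delta$, $b\Lambda\le\sqrt N$ and $C_0\sqrt{\log(p)/N}\le r\le\delta^2$, where $C_0$ is a sufficiently large constant. Algorithm 1 stores at most*
$$C(b\Lambda)^C(p^2+\mathcal M)$$
*bits, and $\|\hat\beta-\beta^{0h}\|_2\le r$ with probability at least $0.95$.*

### 3.3 Drift Tolerance and the Role of the Kernel

In this subsection, Assumptions 1–4 hold with $A\ge A_0$, $b\le\log N$, $p\le N$ and $N$ large. Where both theorems apply and $\mathcal M\ge p^2$, they match up to a power of $\log N$.

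**Corollary 1.** *Let $h=0$, $s\ge3$ and $r=C'\sqrt{\log(p)/N}$ for a fixed $C'\ge C_0$.*

*(i) If $\delta\le(p/N)^{1/4}$, accuracy $r$ is attainable with $p^2(\log N)^C$ bits.*

*(ii) If $\delta=\{xp\log(p)/N\}^{1/4}\le1$ and $x$ is sufficiently large, accuracy $r$ requires $cp^2x^{3/7}$ bits. The constants may depend on $C'$.*

*Proof.* For (i), enlarge $\delta$ to $\max\{(p/N)^{1/4},r^{1/2}\}$, so that $\mathcal M\le pn_*\le Cp^2$. For (ii), $n_*\asymp xp$, and (3.1) gives $\mathcal M\ge cp^2\min\{x,\inf_D(D^3+xD^{-4})\}$. ∎

Balancing the terms of (3.1) gives the full picture for the hinge loss. If $h=0$ and $n_*\ge1$, then
$$\mathcal M\asymp\begin{cases}pn_*,& n_*\le p^{s-2},\\[2pt] n_*^{s/(s+4)}\,p^{(5s-4)/(s+4)},& p^{s-2}\le n_*\le p^{2s+2},\\[2pt] n_*^{s/(s+3)}\,p^{3(s-1)/(s+3)},& n_*\ge p^{2s+2}.\end{cases}$$
In the last two ranges the optimal choices satisfy $D^{s+4}\asymp n_*/p^{s-2}$ and $D^{s+3}\asymp n_*/p^{s-1}$, respectively. At the offline rate, $n_*\asymp N\delta^4/\log p$.

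**Corollary 2.** *Fix $p$, let $\delta=1$, and let $r=C'N^{-1/2}$ for a sufficiently large constant $C'$. Up to powers of $\log N$, the least storage for accuracy $r$ is as follows, where a positive bandwidth is fixed in $(0,c_0]$.*

| Loss defining the target | Bits |
|---|---|
| Hinge | $N^{s/(s+3)}$ |
| Convoluted, $\gamma<\infty$ | $N^{s/(s+3+2\gamma)}$ |
| Convoluted, Gaussian | polylogarithmic in $N$ |

*Proof.* Here $n_*\asymp N$. In the first two cases, balance $D^s$ against $ND^{-3}$ and $ND^{-3-2\gamma}$. In the third, take $D=2/h$. ∎

## 4. Conclusion

Under the conditions of Corollary 1, a summary of the size used by Rao et al. can accommodate drift of order $(p/N)^{1/4}$. Up to logarithms, no summary of that size accommodates more. Formula (3.1) gives the price of larger drift and the saving available from each kernel.

The results have four limitations. The constants depend on $s$. Algorithm 1 is an exhaustive search, so it establishes attainability rather than a practical method. Its storage bound grows polynomially with $b$. Finally, we have not determined the optimal storage below $p^2$ or for $h>c_0\delta$.

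## Supplementary Materials

### S1. Proof of Lemma 1

Let $q(\cdot\mid Z_{-1})$ be the conditional density of $Z_1$. For $\beta_1>0$, differentiation gives
$$H_P(\beta)=\beta_1^{-1}\mathbb E\{zz^\top q(\tau\mid Z_{-1})\},\quad z=(\tau,Z_{-1}),\quad \tau=\frac{1-hU-Z_{-1}^\top\beta_{-1}}{\beta_1}.\tag{S.1}$$
On $\{\beta_1\ge c,\ \|\beta\|_1\le C\}$, the entries are bounded by $C\|q\|_\infty$. They are Lipschitz in $\beta$ for the $\ell_1$-norm, with constant $C\,\mathrm{Lip}(q)$.

Put $\beta=\beta(P)$ and $\beta'=\beta(Q)$. Their difference is $2s$-sparse. At distance $x$ from $\beta$ along the segment joining them, the second derivative of $R_P$ is therefore at least $(1/A-Cx)_+$. Since $\mathcal B$ is bounded and $\beta'$ minimizes $R_Q$,
$$c\|\beta'-\beta\|_2^2\le R_P(\beta')-R_P(\beta)\le(R_P-R_Q)(\beta')-(R_P-R_Q)(\beta).$$

Move from $\beta$ to $\beta'$ one coordinate at a time, first zeroing the coordinates outside $\mathrm{supp}(\beta')$. Each pair of a point and its moving coordinate lies in $\mathcal T$, and in $\mathcal T_0$ under the additional hypothesis. The right side is thus at most $\|S_P-S_Q\|\,\|\beta'-\beta\|_1$, and $\|\beta'-\beta\|_1\le\sqrt{2s}\,\|\beta'-\beta\|_2$. ∎

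### S2. Proof of Theorem 1

The first half of the stream contains hidden signs. The second half selects a random support and location, at which the pooled minimizer reveals a linear combination of those signs.

Put $k=s-1$ and take $c_0\le1/2$. Let $c_1$ be small and $C_1$ large. The constants in Steps 1–5 do not depend on $c_1$ or $C_1$. Fix an integer $m\ge1$ and a number $D\ge C_1$, and set
$$\delta_1=c_1\delta,\qquad\eta=\delta_1/D.$$
We assume one of two cases.

* **Case I:** $h\le\eta/C_1$. Set $\iota=0$, $\kappa_0=1$ and $\nu(du)=K(u)\,du$.
* **Case II:** $\gamma<\infty$ and $h\ge C_1\eta$. Set $\iota=\gamma$, $\kappa_0=(\eta/h)^\gamma$ and $\nu=K^{(\gamma)}$. This distributional derivative consists of nonzero atoms at $\pm1$ and a bounded density on $(-1,1)$.

**Step 1: the first law.** Fix a smooth density $q_0\le1/10$ supported on $[-1,10]$, with $q_0\ge1/20$ on $[-1/2,9]$. For $Z_1\sim q_0$, the derivative of $x\mapsto\mathbb EL_h(xZ_1)$ is $-\mathbb E[Z_11\{xZ_1<1-hU\}]$. Separate the two signs of $Z_1$, and use the symmetry of $U$ and $\mathbb EU^2\le1$. The derivative is at most $-1/5+1/20<0$ at $x=1/4$, and at least $1/320-1/405>0$ at $x=9$. There is therefore a minimizer $1/t$ with $1/9<t<4$. Put $\beta^\circ=(1/t,0,\dots,0)$.

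Choose disjoint sets $J_1,\dots,J_k\subset\{2,\dots,p\}$, each of size $p_0=\lfloor(p-1)/k\rfloor\asymp p$. Let $\psi$ be the $k$th derivative of a nonzero smooth function supported in $(0,1)$. For $i\le m$, independently draw the following parameters:

* $a_i$ uniform on $[1/2,1]^k$ and $w_i$ uniform on $[0,1]$;
* uniform signs $\chi_{ij}$, for $j\in J_1\cup\dots\cup J_k$;
* uniform signs $\sigma_{il}$, for the integers $l$ with $[\eta l,\eta(l+2)]\subset[-1/2,9]$.

Define
$$g_i(u)=\eta^3\sum_l\sigma_{il}\,\psi^{(\iota)}(u/\eta-l-w_i).$$
Then $|g_i''|\le C\eta$ and $|g_i'''|\le C$. For small $c_1$, the functions $q_0\pm g_i''$ are $C$-Lipschitz densities, bounded below by $1/40$ on $[-1/2,9]$.

Given the parameters, generate $Z\sim Q_1$ as follows. Draw $i$ uniformly from $\{1,\dots,m\}$ and independent uniform signs $e_1,\dots,e_k$. Draw $Z_1$ from $q_0+e_1\cdots e_k\,g_i''$. Independently, draw i.i.d. $\xi_2,\dots,\xi_p$ from a smooth symmetric density supported within $D^{-2}$ of $\{-1,1\}$. Set
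$$Z_j=\xi_j\,a_{ig}\,(3+e_g\chi_{ij})/4\qquad(j\in J_g),$$
and $Z_j=\xi_j$ for the remaining $j\ge2$. Let $Q_1^\circ$ be the same law with every $g_i$ replaced by zero.

The first $\lfloor b/2\rfloor$ batches have law $Q_1$. Their weight in $\bar P$ is $\lambda\in[1/3,1/2]$.

**Step 2: the second law.** Independently draw a *query*, consisting of uniform indices $j_g\in J_g$ and a uniform $\theta=(\theta_0,\dots,\theta_k)\in[0,1]\times[1,2]^k$. Put $I=\{1,j_1,\dots,j_k\}$, and define $\beta^*\in\mathbb R^I$ by
$$\beta_1^*=(t+\delta_1\theta_0)^{-1},\qquad\beta^*_{j_g}=\delta_1\theta_g\beta_1^*.$$
Then $\|\beta^*-\beta^\circ\|_2\le C\delta_1$. Below, $\nabla$ acts on the coordinates in $I$.

Given $i$, the variables $e_g'=e_g\chi_{ij_g}$ are independent uniform signs. Hence the law of $Z_I$ under $Q_1^\circ$ does not depend on $\chi$ or $\sigma$.

Let $Q_2^\circ$ be the product law with $Z_1\sim q_0$ and $Z_j=\xi_j$. Let $Q_2$ have density $1+\alpha^\top(Z_I-\mathbb EZ_I)$ relative to $Q_2^\circ$. Then
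$$\nabla R_{Q_2}(\beta)=\nabla R_{Q_2^\circ}(\beta)+\mathbb E_{Q_2^\circ}\{L_h'(Z^\top\beta)Z_I(Z_I-\mathbb EZ_I)^\top\}\alpha .$$
The gradients of $R_{Q_1^\circ}$ and $R_{Q_2^\circ}$ vanish at $\beta^\circ$. At that point the matrix multiplying $\alpha$ is diagonal with entries at most $-c$, because $L_h'\le0$ everywhere and $L_h'(Z_1/t)\le-1/2$ when $Z_1<0$. These gradients and this matrix are Lipschitz near $\beta^\circ$. We can therefore choose $\alpha$ with $\|\alpha\|_2\le C\delta_1$ such that
$$\lambda\nabla R_{Q_1^\circ}(\beta^*)+(1-\lambda)\nabla R_{Q_2}(\beta^*)=0.\tag{S.2}$$
For small $c_1$, $Q_2$ is a probability law. It does not depend on $\chi$ or $\sigma$. The remaining batches have this law. To obtain labelled data, take an independent uniform sign $y$ and put $\mathbf x=yZ$.

We now check the assumptions. Assumption 1 holds for large $A_0$. Let $P\in\{Q_1,Q_2,\bar P\}$. By (S.1), for $\beta\in\mathbb R^I$ within $1/8$ of $\beta^\circ$,
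$$[H_P(\beta)]_{I,I}=H_P^\circ+O(\delta_1+\|\beta-\beta^\circ\|_2),\tag{S.3}$$
where $H_P^\circ$ is diagonal with entries in $[c,C]$. Also $\|\nabla R_P(\beta^\circ)\|_2\le C\delta_1$. Thus $R_P$ has a minimizer over $\mathbb R^I$ within $C\delta_1$ of $\beta^\circ$.

For each $j\notin I$, $P$ is invariant under changing the sign of $Z_j$ alone. At the restricted minimizer, the $j$th partial derivative and all off-diagonal Hessian entries in row $j$ therefore vanish. The diagonal entry lies in $[c,C]$, by (S.1) and $1/8\le|Z_j|\le2$. By convexity, this point is the unique global minimizer. Assumptions 2 and 3 follow for small $c_1$, as do the structural claims in Remark 2.

**Step 3: the signal.** On $\mathbb R^I$, put $\Delta=R_{Q_1}-R_{Q_1^\circ}$. Write
$$\chi_{iI}=\prod_g\chi_{ij_g},\qquad e'=\prod_ge_g',\qquad d_g=\xi_{j_g}(3+e_g')/4,$$
$$\tau_i(u)=\Big(1-hu-\sum_g\beta_{j_g}d_ga_{ig}\Big)\Big/\beta_1 .$$
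Use $\int(\tau-x)_+g_i''(x)\,dx=g_i(\tau)$, and integrate by parts $\iota$ times in $u$. This gives
$$\Delta(\beta)=\frac{\eta^3\kappa_0\beta_1^{1+\iota}}m\sum_{i,l}\chi_{iI}\sigma_{il}\;\mathbb E_d\int e'\,\psi\{\tau_i(u)/\eta-l-w_i\}\,\nu(du),\tag{S.4}$$
where $\mathbb E_d$ averages over the $e'_g$ and $\xi_{j_g}$.

At most one translate of $\psi$ is nonzero at any point. Each partial derivative of (S.4) at $\beta^*$ thus has the form $(\eta^2\kappa_0/m)\sum_{i,l}\sigma_{il}y_{il}$, where $y_{il}$ does not depend on $\sigma$ and $\sum_l|y_{il}|\le C$. Consequently,
$$\mathbb E\|\nabla\Delta(\beta^*)\|_2\le C\eta^2\kappa_0/\sqrt m.\tag{S.5}$$
In particular, $\partial_{j_1}\Delta(\beta^*)=-\eta^2\kappa_0(\beta_1^*)^\iota X/m$, where
$$X=\sum_{i,l}\chi_{iI}\sigma_{il}f_{il},\qquad f_{il}=\mathbb E_d\int e'd_1f_{il}^{d,u}(\theta)\,\nu(du),$$
$$f_{il}^{d,u}(\theta)=a_{i1}\,\psi'\Big\{(1-hu)(t/\eta+D\theta_0)-D\sum_g\theta_gd_ga_{ig}-l-w_i\Big\}.\tag{S.6}$$

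By (S.2), the pooled gradient at $\beta^*$ is $\lambda\nabla\Delta(\beta^*)$. Integrating (S.3) from $\beta^*$ to $\beta^{0h}$ yields
$$|\beta^{0h}_{j_1}-\beta^*_{j_1}-\vartheta X|\le C\delta_1\|\nabla\Delta(\beta^*)\|_2\quad\text{for some }\vartheta\ge c\eta^2\kappa_0/m.\tag{S.7}$$

**Step 4: the signal is large.** Let $u_0=0$ in Case I and $u_0=1$ in Case II. For each $i$, choose $l(i)$ so that the argument of $\psi'$ in (S.6), at $d=(1,\dots,1)$ and $u=u_0$, is a number $x_i\in[0,1)$. This index is among those allowed, because the corresponding $\tau_i$ lies in $[-1/4,5]$. The shift $w_i$ makes $x_i$ uniform. We claim that
$$f_{i,l(i)}=a_{i1}\{4^{-k}\nu_0\,\psi'(x_i)+O(1/C_1)\},\tag{S.8}$$
where $\nu_0=1$ in Case I and $\nu_0=\nu(\{1\})\ne0$ in Case II.

With probability $4^{-k}$, every $e'_g$ equals $1$ and every $d_g$ is within $D^{-2}$ of $1$. On this event the argument at $u_0$ is $x_i+O(1/D)$. Otherwise, it exceeds $x_i$ by at least $D/8>1$, and $\psi'$ vanishes there.

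In Case I, replacing $u$ by $0$ changes the integral by $O(h/\eta)$. In Case II, decreasing $u$ from $1$ increases the argument by at least $ht(1-u)/\eta$. Only an interval of length $O(\eta/h)$ next to the atom can then contribute. This proves (S.8).

For large $C_1$, it follows that $\mathbb E|f_{i,l(i)}|\ge c$. Khintchine's inequality in $\sigma$ and the Cauchy–Schwarz inequality give
$$\mathbb E|X|\ge c\,\mathbb E\Big(\sum_if_{i,l(i)}^2\Big)^{1/2}\ge c\sqrt m.\tag{S.9}$$

**Step 5: a small memory cannot predict the signal.** We consider two choices of a hidden sign vector $\zeta$:

* (a) all the $\sigma_{il}$, with $B_*=\min(mD,\ p_0^kD^s)$;
* (b) the $\chi_{ij}$ with $j\in J_1$, with $B_*=\min(mp_0,\ p_0^kD^s)$.

Call the other parameters of $Q_1$, together with the procedure's seed, *public*. Let $Y$ be the state after batch $\lfloor b/2\rfloor$, and put $W=\mathrm{sgn}(\hat\beta_{j_1}-\beta^*_{j_1})$. The query is independent of $\zeta$, $Y$ and the public variables. Given the query, $Y$ and the public variables, $W$ is independent of $\zeta$, because $Q_2$ does not involve $\zeta$. We show that
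$$|\mathbb E(XW)|\le C\sqrt m\,(B/B_*)^{1/4}.\tag{S.10}$$

Fix $(d,u)$, and define $X^{d,u}$ as $X$ with $f_{il}^{d,u}$ in place of $f_{il}$. Write $X^{d,u}=\zeta^\top v$, where $v$ depends only on the query and the public variables. Condition on the public variables, and put
$$\mu=\mathbb E(\zeta\mid Y),\qquad M=\mathbb E\mu\mu^\top,\qquad\Gamma=\mathbb E_{\rm query}\,vv^\top .$$
By Jensen's inequality, the eigenvalues of $M$ lie in $[0,1]$. A sign with mean $x$ has entropy at most $\log2-x^2/2$. Subadditivity of entropy therefore shows that $\mathrm{tr}(M)/2$ is at most the mutual information between $\zeta$ and $Y$, which is at most $B\log2$. Hence $\|M\|_F^2\le2B$, and
$$|\mathbb E(X^{d,u}W)|\le\mathbb E|\mu^\top v|\le\{\mathrm{tr}(M\Gamma)\}^{1/2}\le(2B\|\Gamma\|_F^2)^{1/4}.\tag{S.11}$$

It remains to average $\|\Gamma\|_F^2$ over the public variables. With inner products taken in $\theta$, put
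$$\Pi_{ii'}=\sum_{l,l'}\langle f_{il}^{d,u},f_{i'l'}^{d,u}\rangle^2.$$
For fixed $i$, the functions $f_{il}^{d,u}$ are bounded and have disjoint supports, each of probability at most $C/D$. Thus $\Pi_{ii}\le C/D$.

For $i\ne i'$, extending both sums to all integers can only increase $\Pi_{ii'}$. Define
$$\Psi(x)=\int\psi'(x+y)\psi'(y)\,dy,\qquad \pi(a)=2^ka_1^2\,1\{a\in[1/2,1]^k\},$$
$$\Phi(x_0,x)=\int\Psi(x_0-x^\top a)\pi(a)\,da.$$
Expand the squares using an independent copy $\theta'$ of $\theta$, and average over the independent pairs $(a_i,w_i)$ and $(a_{i'},w_{i'})$. We obtain
$$\mathbb E\Pi_{ii'}\le\mathbb E\,\Phi^2\big(D(1-hu)(\theta_0-\theta_0'),\ \{Dd_g(\theta_g-\theta_g')\}_{g\le k}\big)\le\frac{C\|\Phi\|_{L^2}^2}{|1-hu|\,D^s}.$$
The last inequality uses $|d_g|\ge1/4$ and the fact that $\theta-\theta'$ has density at most one. Plancherel's identity, first in $x_0$ and then in $x$, gives
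$$\|\Phi\|_{L^2}^2=C\|\pi\|_{L^2}^2\int|\hat\Psi(\omega)|^2|\omega|^{-k}\,d\omega.$$
This is finite, because $\hat\Psi(\omega)=\omega^2|\hat\psi(\omega)|^2$ decays rapidly and $\hat\psi(\omega)=O(|\omega|^k)$ at zero.

Let $\varrho_g(i,i')=p_0^{-1}\sum_{j\in J_g}\chi_{ij}\chi_{i'j}$. For $i\ne i'$, these variables are independent over $g$ and have second moment $1/p_0$.

Under (a), the entries of $\Gamma$ are $\langle f_{il}^{d,u},f_{i'l'}^{d,u}\rangle\prod_g\varrho_g(i,i')$. Hence
$$\mathbb E\|\Gamma\|_F^2\le\frac{Cm}D+\frac{Cm^2}{|1-hu|\,p_0^kD^s}.$$

Under (b), put $F_i=\sum_l\sigma_{il}f_{il}^{d,u}$. The matrix $\Gamma$ has $p_0$ diagonal blocks, each with entries $p_0^{-1}\langle F_i,F_{i'}\rangle\prod_{g\ge2}\varrho_g(i,i')$. We have $|F_i|\le C$, and $\mathbb E_\sigma\langle F_i,F_{i'}\rangle^2=\Pi_{ii'}$ for $i\ne i'$. Hence
$$\mathbb E\|\Gamma\|_F^2\le\frac{Cm}{p_0}+\frac{Cm^2}{|1-hu|\,p_0^kD^s}.$$

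In both cases $\mathbb E\|\Gamma\|_F^2\le Cm^2(1+|1-hu|^{-1})/B_*$. Moreover,
$$\int(1+|1-hu|^{-1})^{1/4}\,|\nu|(du)\le C.$$
For compactly supported kernels this holds because $h\le1/2$. For the Gaussian kernel it holds because the density of $hU$ is uniformly bounded on $[1/2,3/2]$. Averaging (S.11) and integrating over $(d,u)$ proves (S.10).

**Step 6: comparison.** Given all parameters and the query, $|\hat\beta_{j_1}-\beta^{0h}_{j_1}|\le r$ with probability at least $3/4$. On that event, (S.7) implies
$$XW\ge|X|-2\{r+C\delta_1\|\nabla\Delta(\beta^*)\|_2\}/\vartheta.$$
On its complement, $XW\ge-|X|$. By (S.5) and (S.9),
$$\mathbb E(XW)\ge c\sqrt m-\frac{Crm}{\eta^2\kappa_0}-Cc_1\sqrt m.$$
Fix $c_1$ small enough. Comparing with (S.10), and taking the better of (a) and (b), we find $c_2>0$ such that
$$B\ge c\min\{m(p+D),\ p^{s-1}D^s\}\quad\text{whenever }1\le m\le c_2\eta^4\kappa_0^2/r^2.\tag{S.12}$$

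**Step 7: choice of scale.** Constants may now depend on $c_1$ and $C_1$. Put
$$m_0(x)=n_*\kappa(hx/\delta)^2x^{-4},\qquad \phi_1(x)=p^{s-1}x^s,\qquad \phi_2(x)=(p+x)m_0(x).$$
Here $\phi_1$ is increasing, while $\phi_2$ is nonincreasing and left-continuous. Let $D_*$ be the largest $x\ge1$ with $\phi_1(x)\le\phi_2(x)$, or $1$ if there is none. In the first situation, letting $x\downarrow D_*$ gives $\mathcal M\le2\phi_1(D_*)$. In the second, $\mathcal M\le pn_*\le\phi_2(1)<\phi_1(1)$. Thus
$$\min\{\phi_1(D_*),\phi_2(D_*)\}\ge\mathcal M/2.$$

If $\gamma<\infty$, one of $D=C_1D_*$ and $D=C_1^3D_*$ falls under Case I or II. If $\gamma=\infty$, then $hD_*\le\delta$, and $D=\max(C_1,c_1D_*/C_1)$ falls under Case I provided $c_0\le c_1/C_1^2$. In every case $D\asymp D_*$ and $\eta^4\kappa_0^2/r^2\asymp m_0(D_*)$.

Finally, the definition of $D_*$ and $n_*\ge1$ give both $m_0(D_*)\ge D_*/2$ and $m_0(D_*)\ge n_*D_*^{-C}$. Hence $m_0(D_*)\to\infty$ uniformly as $n_*\to\infty$. Since $n_*\ge c_0^{-2}$, a small $c_0$ allows an integer $m\asymp m_0(D_*)$ in (S.12). This gives $B\ge c\mathcal M$. ∎

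### S3. Proof of Lemma 2

The hypotheses give $G\le N^C$, $\delta\ge N^{-1/4}$ and $n_*\le N$. Call an error *negligible* if it can be made smaller than any prescribed negative power of $N$ by adjusting constants.

By (S.1), the members of $\mathcal S$ are $G$-Lipschitz in $\beta$. Take a grid in $\mathcal T_0$ of negligible mesh and cardinality $(Np)^C$. It suffices to cover $\mathcal S$ to radius $\varepsilon/4$ on this grid, since we can then move the centers into $\mathcal S$. We use the grid norm below.

Writing $z=(u,a)$ with $a\in\mathbb R^{p-1}$, define
$$f_{a,q}(\beta,j)=\int z_jL_h'(z^\top\beta)\,q(u)\,du.$$
Let $\mathcal F_a$ be the set of these functions as $q$ ranges over the permitted conditional densities. Every member of $\mathcal S$ is a mixture of such functions. They are $G$-Lipschitz in $a$ for the sup norm. With negligible error, we may therefore restrict $a$ to a grid of log-cardinality $Cp\Lambda$.

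For $1\le D\le N^C$, put $\eta=\delta/D$ and $e(D)=\eta^2\kappa(h/\eta)$. For the Gaussian kernel, use $e(D)=\eta^2$ instead until Step 4.

**Step 1: each $\mathcal F_a$ contains a $Ge(D)$-net of log-cardinality at most $GD$.** Suppose first that $\gamma<\infty$ and $h>0$. The function $g(u)=z_jL_h'(z^\top\beta)$ is piecewise polynomial of degree at most $2\gamma$, with two breakpoints. As $\beta$ varies, each breakpoint stays in an interval of length $C\rho$.

Partition $[-A-1,A+1]$ into at most $GD$ cells, such that every cell that can contain a breakpoint has length at most $\eta$. Let $\mathsf P$ be the $L^2$ projection onto piecewise polynomials of degree at most $2\gamma$. Then
$$f_{a,q}-f_{a,\mathsf Pq}=\int(g-\mathsf Pg)(q-\mathsf Pq),$$
and at most two cells contribute. On each of them,
$$\|q-\mathsf Pq\|_{L^2}\le G\eta^{3/2},\qquad\|g-\mathsf Pg\|_{L^2}\le C\eta^{1/2}\kappa(h/\eta).$$
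The second bound holds because $|L_h'|\le1$ and the $\gamma$th weak derivative of $L_h'$ is bounded by $Ch^{-\gamma}$. Thus $\mathcal F_a$ lies within $Ge(D)$ of a linear space of dimension $GD$. The volume bound for finite-dimensional balls gives the net.

For $h=0$, use one breakpoint and degree one. For the Gaussian kernel, average the $h=0$ argument over steps located at $1-hU$. The event $|U|>C\Lambda$ is negligible. The other breakpoints lie in an interval of length $C(\rho+h\Lambda)\le G\delta$, so $GD$ cells again suffice.

**Step 2: approximating spaces that do not depend on $a$.** Let $\varphi$ be an even Schwartz function whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $L^\eta=L_h*\{\eta^{-1}\varphi(\cdot/\eta)\}$.

Convolution with $\varphi$ reproduces polynomials, so $x_+^{i-1}-\varphi*x_+^{i-1}$ is integrable for each $i\ge2$. Up to a polynomial, $L_h$ is an integral of translates of $x_+^{i-1}/(i-1)!$ against $L_h^{(i)}$. Therefore
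$$\|L_h-L^\eta\|_{L^1}\le C\eta^i\,|L_h^{(i)}|(\mathbb R).$$
The total variation is $1$ for $i=2$. When $\gamma<\infty$ and $h>0$, it is $Ch^{-\gamma}$ for $i=\gamma+2$. Hence $\|L_h-L^\eta\|_{L^1}\le Ce(D)$. One integration by parts in $u$ shows that replacing $L_h$ by $L^\eta$ changes $f_{a,q}$ by at most $Ge(D)$.

The function $(L^\eta)'$ is bounded and has spectrum in $[-1/\eta,1/\eta]$. By Bernstein's inequality for such functions, its $i$th derivative is bounded by $C\eta^{-i}$. Since $|z^\top(\beta-\tilde\beta)|\le C\rho$, its Taylor expansion about $z^\top\tilde\beta$ to degree $C(\rho/\eta+\Lambda)\le GD$ has negligible error.

Every $f_{a,q}$ is thus within $Ge(D)$ of the space $V_D$ of functions that, for each $j$, are polynomials in $\beta$ of that degree. A monomial survives on $\mathcal T$ only if its variables, together with $1$ and $j$, number at most $s$. Hence
$$\dim V_D\le Gp^{s-1}D^s.$$
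Alternatively, by (S.1), every $f_{a,q}$ is within $G\rho^2\le Ge(1)$ of the space $V_0$ of functions affine in $\beta$. Its dimension is at most $2p^2$.

**Step 3: sampling at each scale.** Take either $V=V_D$ with $D\le N$, or $V=V_0$ with $D=1$. Put $D_i=2^iD$. For $f\in\mathcal F_a$, let $f_i$ be its nearest point in the net of Step 1 at $D_i$. Stop at the first index $i_1$ whose net radius is at most $\varepsilon/16$. Then $i_1\le C\log N$.

Choose an approximant $v(f_0)\in V$ by Step 2, and write
$$f_{i_1}=v(f_0)+\{f_0-v(f_0)\}+\sum_{i=1}^{i_1}(f_i-f_{i-1}).$$
Regard the term in braces as the increment at level $0$. The increment at level $i$ has norm at most $Ge(D_i)$. As $a$ and $q$ vary, it ranges over a set of log-cardinality at most $G(p+D_i)$.

Now take a mixture over $(a,q)$. The mixture of the $v(f_0)$ lies in a ball of radius $G$ in $V$, and can be specified to accuracy $\varepsilon/16$ with $G\dim V$ bits. By Hoeffding's inequality and a union bound over the grid, the mixture of the increments at level $i$ is within $\varepsilon/\{16(i_1+1)\}$ of some average of $\lceil Ge(D_i)^2/\varepsilon^2\rceil$ such increments.

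If $i_1\ge1$, the stopping rule gives $e(D_i)\ge\varepsilon/G$ for all $i\le i_1$, so rounding up costs only a factor $G$. If $i_1=0$, it costs $G(p+D)$ bits, which the bounds below absorb. Since $(p+D_i)e(D_i)^2$ decreases geometrically, the two choices of $V$ give
$$\log|\mathcal N|\le G\Big\{p^{s-1}D^s+(p+D)\frac{e(D)^2}{r^2}\Big\}\quad\text{and}\quad\log|\mathcal N|\le G(p^2+pn_*).$$
Restricting to $D\le N$ changes the infimum of the first bound by at most a constant factor, because its first term already dominates at $D=N$. This proves the lemma when $\gamma<\infty$ or $h=0$.

**Step 4: the Gaussian kernel.** Step 3 covers $D\le\delta/h$ in (3.1). The infimum over larger $D$ is $p^{s-1}(\delta/h)^s$. Fourier inversion gives
$$\|L_h'-(L^\eta)'\|_\infty\le C\int_{1/(2\eta)}^\infty e^{-h^2\omega^2/2}\,\frac{d\omega}\omega,$$
which is negligible for $\eta=h/(C\Lambda)$. By the Taylor argument of Step 2, all of $\mathcal S$ is within negligible distance of a space of dimension $Gp^{s-1}(\delta/h)^s$. The volume bound completes the proof. ∎

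### S4. Proof of Theorem 2

Put $g_{\beta,j}(z)=z_jL_h'(z^\top\beta)$. For a fixed support and a fixed $j$, this is a mixture of the functions $-z_j1\{z^\top\beta<x\}$, which form a bounded VC-subgraph class of bounded index. For such a class and $n'$ independent observations, the expected supremum of the centered average is at most $C/\sqrt{n'}$. This follows from symmetrization and the entropy integral (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

The bounded differences inequality and a union bound over supports now give, with probability at least $0.98$,
$$\|\hat S_1-S_{P_1}\|_{\mathcal T}\le C\sqrt{\frac{\log p}n},\qquad\Big\|\frac1b\sum_l\hat S_l-S_{\bar P}\Big\|_{\mathcal T}\le C\sqrt{\frac{\log p}N}.\tag{S.13}$$
On this event, Lemma 1, Assumption 3 and $r\le\delta$ imply $\|\tilde\beta-\beta^{0h}\|_\infty\le\rho$.

Let $T=b\Lambda$. For a law $P$, let $P^+$ be obtained by adding to $Z_1$ independent noise with density $T(1-T|x|)_+$. If $\hat P_l$ is the empirical law, the gradients of $P_l$, $P_l^+$ and $\hat P_l^+$ all belong to $\mathcal S$. We have
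$$\hat S_l=S_{P_l}+S_{\hat P_l^+}-S_{P_l^+}+E_l,\qquad E_l(\beta,j)=(\hat P_l-P_l)(g_{\beta,j}-g^+_{\beta,j}),$$
where $g^+$ averages $g$ over the added noise.

The function $L_h'$ is monotone with values in $[-1,0]$, and $Z^\top\beta$ has density at most $C$. This has two consequences. First, $g_{\beta,j}-g^+_{\beta,j}$ is bounded and has variance at most $C/T$. Second, a grid in $\beta$ yields $(Np)^C$ bounded brackets of $L^1(P_l)$-width $1/N$ for this class. Bernstein's inequality, applied to the bracket endpoints, gives
$$\max_l\|E_l\|_{\mathcal T}\le C\Big\{\sqrt{\Lambda/(Tn)}+\Lambda/n\Big\}\le CN^{-1/2}$$
with probability at least $0.98$. The bound is uniform over $\mathcal T$, so the dependence of $\tilde\beta$ on the first batch causes no difficulty.

Each stored function thus satisfies $\|\tilde S_l-\hat S_l\|_{\mathcal T_0}\le3\varepsilon+CN^{-1/2}$. For large $C_0$, (S.13) gives
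$$\Big\|b^{-1}\sum_l\tilde S_l-S_{\bar P}\Big\|_{\mathcal T_0}\le4\varepsilon.$$
Assumption 1 is preserved under mixtures, so $\bar P$ is admissible and is feasible in the output step. By Lemma 1, every feasible $Q$ satisfies $\|\beta(Q)-\beta^{0h}\|_2\le8C\varepsilon\le r$ for small $c_*$.

The algorithm stores $C\Lambda+3b\lceil\log_2|\mathcal N|\rceil$ bits. Lemma 2 gives the stated bound. ∎
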